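# On the Intractability of Training Neural Networks with General Continuous Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the loading problem for feedforward neural networks of fixed depth and widths, i.e., the task of deciding whether some choice of weights classifies a given sample correctly. DasGupta, Siegelmann, and Sontag asked in 1994 which properties of the activation function make this problem hard. It is shown that, for arbitrary continuous activations, every architecture of finite Vapnik–Chervonenkis (VC) dimension either represents only half-spaces or has an NP-hard loading problem. In the second case, it is NP-hard even to distinguish loadable samples from samples on which no network of an arbitrarily larger fixed architecture of finite VC dimension has accuracy above $1/2+\varepsilon$. For bounded weights and a prescribed margin, the assumption on the VC dimension is not needed. As a consequence, if $\mathrm{NP}\ne\mathrm{RP}$, an architecture with continuous activations is efficiently and properly PAC learnable if and only if it is a linear classifier. The proofs rest on a uniform convergence theorem for the Riemann sums of affinely invariant VC classes.

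## 1. Introduction

The complexity of fitting a neural network of prescribed shape to data has been studied since the 1980s. For threshold activations, Megiddo [23] and Blum and Rivest [5] proved NP-completeness with only two hidden neurons. DasGupta, Siegelmann, and Sontag [9, 10] obtained a corresponding result for a particular continuous, piecewise linear activation. They also pointed out that hardness cannot hold for all sigmoidal functions, since there are some for which the problem is trivial, cf. [29]. They concluded that "it is an open question to determine what properties of the activation function cause difficulties" [9].

Subsequent work has mostly treated particular families of activations. For sigmoidal networks, under side conditions on the weights or the output or with an approximation objective, see [4, 8, 18, 27, 28]. For the ReLU function, see [15] and the references therein. Results for other activations when the architecture is part of the input can be found in [11, 17]. The results closest to ours are those of Khot and Saket [21] and Ghoshal and Saket [14], who showed that an intersection of two half-spaces cannot be learned weakly by any Boolean function of a bounded number of half-spaces. This hypothesis class contains all networks of fixed size whose activations have finitely many linear pieces. It does not contain networks with curved decision boundaries, such as those with tanh, softplus, or GELU activations.

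In this paper, we answer the question of [9] for all architectures with continuous activations that are able to generalize, i.e., that have finite VC dimension. Among these, no special feature of the activation is responsible for hardness. Loading is NP-hard as soon as the architecture represents one nonmonotone function of one variable, and it is a linear program otherwise (Theorem 3.1 and Corollary 5.1). We do not restrict the depth or the weights, and we do not assume smoothness, monotonicity, or computability of the activations. The hardness holds with the optimal gap, accuracy $1$ against $1/2+\varepsilon$, and survives any constant amount of overparameterization. Architectures of infinite VC dimension are covered once their weights are bounded (Theorem 3.2). For proper learnability, which motivated the question in [9], we obtain a classification of all architectures with continuous activations (Corollary 5.2).

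The main obstacle is that a reduction can only output finitely many rational points. A single linear form is injective on such a set, so a sufficiently irregular activation can recover the whole input from one neuron. We have to exclude this knowing nothing but a bound on the VC dimension. The classical uniform law of large numbers does not suffice. It replaces a continuous distribution by random real points, and there are VC classes for which no choice of rational points will do (Remark 4.3). Our central observation is that, for continuous functions, finite VC dimension and invariance under affine substitutions force *equispaced* Riemann sums to converge uniformly (Theorem 4.2).

The remainder of the reduction builds on known techniques. The local test and the folding over linear constraints follow the approach of [21], and smooth label cover is due to Khot [20]. Folding, smoothness, and the central limit theorem were combined for a single linear form in [16]. We carry out this analysis for arbitrary measurable functions of several linear forms.

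Section 2 fixes the notation and recalls the tools that we need. Section 3 states the main results and discusses their scope. Section 4 contains the theorem on Riemann sums and the reduction. Section 5 derives the classification results, treats convex loss functions, and describes what remains open.

## 2. Notation, preliminaries, and standing assumptions

We write $[n]:=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices.

An *architecture* $\mathcal A$ consists of a depth $L\ge1$, widths $w_1,\dots,w_L\ge1$, and activation functions $\sigma_1,\dots,\sigma_L\colon\mathbb R\to\mathbb R$. All activations are assumed to be continuous and nonconstant. The input dimension $d$ is not part of the architecture. The networks of $\mathcal A$ on $\mathbb R^d$ are the functions
$$
\psi(\alpha,x)=W_{L+1}\,\sigma_L\big(W_L\cdots\sigma_1(W_1x+b_1)\cdots+b_L\big)+b_{L+1}.
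$$
Here, $W_i\in\mathbb R^{w_i\times w_{i-1}}$ and $b_i\in\mathbb R^{w_i}$ with $w_0=d$ and $w_{L+1}=1$, the activations act componentwise, and the vector $\alpha$ collects all weights and biases. We denote the set of these functions by $\mathcal N_d(\mathcal A)$. Two properties will be used repeatedly:

- **(N1)** Each $f\in\mathcal N_d(\mathcal A)$ is a continuous function of $W_1x\in\mathbb R^{w_1}$.
- **(N2)** If $f\in\mathcal N_d(\mathcal A)$, $T\colon\mathbb R^{d'}\to\mathbb R^d$ is affine, and $a,c\in\mathbb R$, then $a\,f\circ T+c\in\mathcal N_{d'}(\mathcal A)$.

We call $\mathcal A$ *monotone* if every $f\in\mathcal N_1(\mathcal A)$ is nondecreasing or nonincreasing. By $\operatorname{VC}(\mathcal A)$ we denote the VC dimension of the family of sets $\{f>0\}\subset\mathbb R$, $f\in\mathcal N_1(\mathcal A)$. Both notions refer to one-dimensional inputs only.

A *sample* is a finite list of pairs $(x,y)\in\mathbb Q^d\times\{\pm1\}$. A function $f$ predicts the label $1$ where $f>0$ and the label $-1$ elsewhere, and $\operatorname{acc}(f)$ is the fraction of the sample that it predicts correctly. The *loading problem* of $\mathcal A$ is
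$$
\text{Given } d \text{ and a sample, decide whether } \operatorname{acc}(f)=1 \text{ for some } f\in\mathcal N_d(\mathcal A). \tag{L}
$$
We say that it is NP-hard to distinguish two properties (Y) and (N) if a deterministic polynomial-time algorithm maps satisfiable Boolean formulas to instances with (Y) and unsatisfiable ones to instances with (N).

A *label cover instance* with alphabet $[R]$ is a bipartite multigraph on $U\cup V$ in which all $u\in U$ have the same positive degree, together with a map $\pi_e\colon[R]\to[R]$ for each edge $e$. A labeling $\lambda\colon U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. The PCP theorem and parallel repetition give:

**Theorem 2.1 ([1, 25]).** *For every $\delta>0$, there is $D\in\mathbb N$ such that it is NP-hard to distinguish label cover instances with alphabet $[D]$ of value $1$ from those of value at most $\delta$.*

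Finally, let $X$ and $X'$ be random vectors whose coordinates are independent and have densities $\beta_i$ and $\beta_i'$, respectively. The Hellinger distance dominates the total variation distance, and its square is subadditive over products. Hence every measurable $F$ with values in $[0,1]$ satisfies
$$
|\mathbb EF(X)-\mathbb EF(X')|^2\le\sum_i\big\|\sqrt{\beta_i}-\sqrt{\beta_i'}\big\|_{L^2(\mathbb R)}^2. \tag{2.1}
$$

## 3. Main results on the hardness of the loading problem

Our results involve two architectures. The first, $\mathcal A$, generates the labels, and the second, $\mathcal B$, is used to fit them. The choice $\mathcal B=\mathcal A$ corresponds to (L). We distinguish two cases according to how the capacity of $\mathcal B$ is limited.

**Theorem 3.1 (case I: finite VC dimension and unrestricted weights).** *Let $\mathcal A$ be a nonmonotone architecture, let $\mathcal B$ be an architecture with $\operatorname{VC}(\mathcal B)<\infty$, and let $\varepsilon>0$. Then it is NP-hard to distinguish the following properties of a sample:*

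- *(Y) Some $f\in\mathcal N_d(\mathcal A)$ satisfies $\operatorname{acc}(f)=1$.*
- *(N) Every $f\in\mathcal N_d(\mathcal B)$ satisfies $\operatorname{acc}(f)\le1/2+\varepsilon$.*

**Theorem 3.2 (case II: arbitrary activations and bounded weights).** *Let $\mathcal A$ be a nonmonotone architecture, let $\mathcal B$ be any architecture, and let $\varepsilon>0$. Then there is $r_0>0$ such that, for every fixed $r\ge r_0$, it is NP-hard to distinguish the following properties of a sample:*

- *(Y) Some network of $\mathcal A$ with $|\alpha|\le r_0$ satisfies $y\,\psi(\alpha,x)\ge1$ on the whole sample.*
- *(N) Every network of $\mathcal B$ with $|\alpha|\le r$ satisfies $y\,\psi(\alpha,x)\ge1$ on at most a fraction $1/2+\varepsilon$ of the sample.*

Both theorems are proved in Section 4. The constant $1/2$ is optimal, since a constant function attains it. The condition $\operatorname{VC}(\mathcal B)<\infty$ holds at all depths and widths for the ReLU, ELU, logistic, tanh, softplus, SiLU, and GELU activations, cf. [19, 22]. It cannot be removed from Theorem 3.1, see Remark 5.4.

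The next lemma shows that the assumption on $\mathcal A$ excludes nothing but linear classifiers.

**Lemma 3.3.** *For an architecture $\mathcal A$, the following are equivalent:*

1. *$\mathcal A$ is monotone.*
2. *Every hidden layer has an affine activation or consists of a single neuron with a monotone activation.*
3. *For every $d$, the sets $\{f>0\}$, $f\in\mathcal N_d(\mathcal A)$, are precisely the open half-spaces, $\emptyset$, and $\mathbb R^d$.*

*Proof.* Since the activations are nonconstant, a single neuron in any layer can map two given distinct numbers to distinct numbers. In particular, $\mathcal N_1(\mathcal A)$ contains a nonconstant function.

Assume 2. By induction, the output of each layer at the input $t\in\mathbb R$ has the form $g(t)a+b$ with vectors $a,b$ and a monotone scalar function $g$. This gives 1.

Assume that layer $i$ violates 2. If $\sigma_i$ is not monotone, put $\phi:=\sigma_i$. Otherwise, $w_i\ge2$ and $\sigma_i$ is not affine. Continuous solutions of Jensen's equation are affine, so $\phi(s):=\sigma_i(b+s)+\sigma_i(b-s)$ is nonconstant for some $b$. In both cases, there are $s_1<s_2<s_3$ with $\phi(s_1)=\phi(s_3)\ne\phi(s_2)$. The preceding layers can supply layer $i$ with a continuous function $g$ such that $g(0)=s_1$ and $g(1)=s_3$. Then $g(t)=s_2$ for some $t\in(0,1)$. The subsequent layers can keep the two values of $\phi$ distinct. We obtain a network with $f(0)=f(1)\ne f(t)$, so 1 fails.

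Assume 1. By (N2), every $f\in\mathcal N_d(\mathcal A)$ is monotone on every line. Thus the open set $\{f>0\}$ and its complement are both convex, and $\{f>0\}$ is an open half-space, empty, or the whole space. Conversely, a nonconstant monotone $\phi\in\mathcal N_1(\mathcal A)$ attains some value $c$ in the interior of its range at a single point $t_0$. One of the functions $\pm(\phi(t_0+t)-c)$ then has the same sign as $t$, and (N2) yields all sets in 3.

Finally, if $f\in\mathcal N_1(\mathcal A)$ is not monotone, then one of the sets $\{\pm f>c\}$ contains the middle one of three points and neither of the other two. So 3 implies 1. ∎

## 4. Uniform convergence of Riemann sums and proofs of main results

We begin with a classical counting result, which combines Assouad's bound on the dual VC dimension with the Sauer–Shelah lemma.

**Theorem 4.1 ([2, 26]).** *Let $\mathcal C$ be a family of sets of VC dimension at most $\kappa$, and put $\kappa^*:=2^{\kappa+1}$. Then the partition generated by any $s$ members of $\mathcal C$ has at most $(s+1)^{\kappa^*}$ nonempty cells.*

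For $\Omega\subset\mathbb R$ and $n\in\mathbb N$, let $S_n(\Omega)$ be the fraction of the points $0,1/n,\dots,(n-1)/n$ that lie in $\Omega$. We also put $\chi(t):=\min(1,\max(0,t))$.

**Theorem 4.2 (uniform convergence of Riemann sums).** *For all $\kappa\in\mathbb N$ and $\varepsilon>0$, there is $q\in\mathbb N$ with the following properties.*

1. *Suppose that the boundary of $\Omega\subset\mathbb R$ is a Lebesgue null set and that the preimages of $\Omega$ under affine maps $\mathbb R\to\mathbb R$ form a family of VC dimension at most $\kappa$. Then $|S_q(\Omega)-\int_0^1\mathbf 1_\Omega\,dt|\le\varepsilon$.*
2. *If $\operatorname{VC}(\mathcal B)\le\kappa$, then every $f\in\mathcal N_1(\mathcal B)$ satisfies*
$$
\Big|\frac1q\sum_{j=0}^{q-1}\chi(f(j/q))-\int_0^1\chi(f(t))\,dt\Big|\le\varepsilon.
$$

*Proof.* Choose $m_0\ge2$ such that $\sum_{m\ge m_0}2(2m+1)m^{-4}\le\varepsilon$ and such that
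$$
(2m^6+1)^{\kappa^*}<2^m,\qquad 2\cdot2^{-m(m-1)/2}\le m^{-4}\qquad\text{for all } m\ge m_0. \tag{4.1}
$$
Put $q:=2^{m_0^2}$ and let $\Omega$ be as in 1. We claim that, for all $m\ge m_0$ and all integers $n\ge2^{m^2}$, there is a prime $p$ with
$$
|S_n(\Omega)-S_{pn}(\Omega)|\le2m^{-4}. \tag{4.2}
$$

Let $p_1,\dots,p_m$ be the first $m$ primes and $M$ their product. Bertrand's postulate gives $p_i\le2^i$, and hence $M/n\le2^{-m(m-1)/2}$. For each $T\subset[m]$, the Chinese remainder theorem provides $\xi_T\in\{0,\dots,M-1\}$ with
$$
\xi_T\equiv1\pmod{p_i}\ \text{ for } i\in T,\qquad \xi_T\equiv0\pmod{p_i}\ \text{ for } i\notin T.
$$
Draw $i\in[m]$ uniformly, and then draw $l\in\{0,\dots,p_i-1\}$ and $j\in\{0,\dots,n-1\}$ uniformly and independently. Consider the random affine map
$$
a(\xi):=\frac1n\Big(j+\frac{l\,\xi}{p_i}\Big).
$$
We say that $a$ separates $T$ and $T'$ if exactly one of $a(\xi_T)$ and $a(\xi_{T'})$ lies in $\Omega$.

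We first show, by Dudley's packing argument [12], that some pair $T\ne T'$ is separated with probability at most $m^{-5}$. Suppose not, and take $s=2m^6$ independent copies of $a$. A given pair is separated by none of them with probability at most $e^{-2m}$, and there are fewer than $4^m$ pairs. So there are $s$ affine preimages of $\Omega$ that place the $2^m$ points $\xi_T$ in distinct cells. This contradicts Theorem 4.1 and (4.1).

Fix such a pair. After exchanging the two sets if necessary, there is $i_0\in T\setminus T'$. Put $p:=p_{i_0}$ and condition on $i=i_0$. The pair is then separated with probability at most $m^{-4}$, and
$$
a(\xi_{T'})=\frac{j+j'}{n},\qquad a(\xi_T)=\frac{(j+j'')p+l}{pn},
$$
where $j':=l\xi_{T'}/p$ and $j'':=l(\xi_T-1)/p$ are integers in $[0,M)$ that do not depend on $j$. Shifting $j$ by such an integer changes its law by at most $M/n$ in total variation. Without the shifts, the two points would be uniformly distributed on the grids that define $S_n$ and $S_{pn}$, respectively. Therefore
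$$
|S_n(\Omega)-S_{pn}(\Omega)|\le m^{-4}+2M/n\le2m^{-4},
$$
which proves (4.2).

Start from $n_0:=q$ and apply (4.2) repeatedly, each time with the largest admissible $m$. This yields integers $n_0,n_1,\dots$, each at least twice the previous one. At most $2m+1$ of them lie in $[2^{m^2},2^{(m+1)^2})$. By the choice of $m_0$, it follows that $|S_q(\Omega)-S_{n_t}(\Omega)|\le\varepsilon$ for all $t$. The function $\mathbf 1_\Omega$ is Riemann integrable on $[0,1]$, so $S_{n_t}(\Omega)$ converges to its integral. This proves 1.

For 2, write $\chi(f(t))=\int_0^1\mathbf 1_{\{f>c\}}(t)\,dc$. By continuity, the boundary of $\{f>c\}$ lies in $\{f=c\}$, which is a null set for all but countably many $c$. By (N2), the affine preimages of $\{f>c\}$ form a family of VC dimension at most $\kappa$. It remains to apply 1 and to integrate over $c$. ∎

**Remark 4.3.** The assumption on the boundary is essential. The affine preimages of $\Omega=\mathbb Q$ have VC dimension at most three, since two distinct ones other than $\mathbb R$ share at most one point. Nevertheless, every probability distribution on rational points gives mass one to this null set.

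We now turn to the reduction. The first lemma provides the network that generates the labels.

**Lemma 4.4.** *Let $\mathcal A$ be nonmonotone. Then there are arbitrarily small rational $\gamma\in(0,1)$ for which one can find $\phi\in\mathcal N_1(\mathcal A)$ and a rational $\eta>0$ with*
$$
y\,\phi\big(\pm(1-\gamma y)+t\big)\ge1\qquad\text{for all } y\in\{\pm1\},\ t\in[0,3\eta]. \tag{4.3}
$$

*Proof.* There are $f\in\mathcal N_1(\mathcal A)$ and $t_1<t_2<t_3$ with $f(t_2)>\max(f(t_1),f(t_3))$. Choose $c$ strictly between these two numbers and different from the values of $f$ on the countable set $t_1+(t_3-t_1)\mathbb Q$. Consider the grid $s_j:=t_1+j(t_3-t_1)/n$, $0\le j\le n$, and a longest run $s_a,\dots,s_b$ of consecutive grid points at which $f>c$. Its length $l:=b-a+1$ tends to infinity with $n$, because $f>c$ near $t_2$. Moreover, $0<a\le b<n$, and $f<c$ holds at $s_{a-1}$ and $s_{b+1}$.

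For $\gamma:=1/l$, there is an affine map $T$ that takes $-1-\gamma$, $-1+\gamma$, $1-\gamma$, $1+\gamma$ to $s_{a-1},s_a,s_b,s_{b+1}$, respectively. A large multiple $\phi$ of $f\circ T-c$ satisfies $y\,\phi(\pm(1-\gamma y))\ge2$ for both $y$. Continuity gives $\eta$. ∎

Next, we describe the local test. For $R\in\mathbb N$, let $\zeta$ be uniform on $\{\pm1\}^R$ and let $\nu_1,\nu_2,\nu_3$ be uniform on $[0,1)^R$, all four independent. Put
$$
\nu:=\nu_1+\nu_2+\nu_3,\qquad Z^y:=(1-\gamma y)\zeta+\eta\nu,\qquad y\in\{\pm1\}. \tag{4.4}
$$
By (4.3), each single coordinate of $Z^y$ reveals $y$. We show that a few linear forms without large coefficients reveal almost nothing. A subspace $E\subset\mathbb R^R$ is called *$\tau$-flat* if $\max_i|a_i|\le\tau|a|$ holds for all $a\in E$.

**Lemma 4.5.** *For all $k\in\mathbb N$, $\gamma\in(0,1)$, and $\eta,\varepsilon>0$, there is $\tau\in(0,1)$ such that the following holds for every $R$. If $E\subset\mathbb R^R$ is $\tau$-flat, $\dim E\le k$, and $F\colon\mathbb R^R\to[0,1]$ is a measurable function of the orthogonal projection onto $E$, then*
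$$
|\mathbb EF(Z^{+1})-\mathbb EF(Z^{-1})|\le\gamma\sqrt{2k}+\varepsilon.
$$

*Proof.* Each coordinate of $\nu$ has the density $\beta$ that equals $t^2/2$ on $[0,1]$, $3/4-(t-3/2)^2$ on $[1,2]$, $(3-t)^2/2$ on $[2,3]$, and zero elsewhere. The function $\sqrt\beta$ is Lipschitz with constant $1/\sqrt2$. Hence
$$
\big\|\sqrt{\beta(\cdot-c)}-\sqrt\beta\big\|_{L^2}^2\le c^2\big\|(\sqrt\beta)'\big\|_{L^2}^2\le\tfrac32c^2\qquad\text{for all } c\in\mathbb R.
$$
By (2.1), the map $z\mapsto\mathbb EF(z+\eta\nu)$ is Lipschitz on $\mathbb R^R$ with constant $2/\eta$, whatever the value of $R$.

We may assume $s:=\dim E\ge1$. Let the rows of $O\in\mathbb R^{s\times R}$ be an orthonormal basis of $E$, and put $\Phi(\xi):=\mathbb EF(O^\top\xi+\eta\nu)$. Then $\Phi\colon\mathbb R^s\to[0,1]$ is $(2/\eta)$-Lipschitz, and
$$
\mathbb EF(Z^y)=\mathbb E\,\Phi\big((1-\gamma y)O\zeta\big).
$$
If $o_i$ is the $i$-th column of $O$, the vector $O^\top o_i\in E$ has norm $|o_i|$ and $i$-th entry $|o_i|^2$. Flatness gives $|o_i|\le\tau$. Thus $O\zeta=\sum_i\zeta_io_i$ has identity covariance and independent centered summands of norm at most $\tau$.

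By Lindeberg's central limit theorem, any sequence of such sums with fixed $s$ and $\tau\to0$ converges in law to a standard Gaussian vector $\Gamma$ in $\mathbb R^s$. Convergence in law is uniform over uniformly bounded functions with a common Lipschitz constant [13, Theorem 11.3.3]. Since $s\le k$, there is therefore $\tau=\tau(k,\gamma,\eta,\varepsilon)$ such that
$$
\big|\mathbb EF(Z^y)-\mathbb E\,\Phi((1-\gamma y)\Gamma)\big|\le\varepsilon/2,\qquad y=\pm1.
$$
Finally, apply (2.1) to $(1-\gamma)\Gamma$ and $(1+\gamma)\Gamma$. Each summand on its right-hand side equals $2-2\sqrt{(1-\gamma^2)/(1+\gamma^2)}\le2\gamma^2$. So the two Gaussian expectations differ by at most $\gamma\sqrt{2k}$. ∎

To enforce flatness, we use the smooth form of label cover from [20]. We include the short proof.

**Lemma 4.6.** *Let $\delta$ and $D$ be as in Theorem 2.1, let $J\in\mathbb N$, and put $R:=D^J$. Then it is NP-hard to distinguish value $1$ from value at most $\delta$ for instances with alphabet $[R]$ that have the following properties:*

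1. *Every label has at most $D$ preimages under each $\pi_e$.*
2. *For all $u\in U$ and all labels $i\ne i'$, a uniformly random edge $e$ at $u$ satisfies $\pi_e(i)=\pi_e(i')$ with probability at most $1/J$.*

*Proof.* Given an instance on $U_0\cup V_0$ with alphabet $[D]$, take $U:=U_0^J$ and the alphabet $[D]^J$. For every $t\in[J]$ and every original edge $e=(u_t,v)$, join $(u_1,\dots,u_J)$ to the new vertex $(t;u_1,\dots,u_{t-1},v,u_{t+1},\dots,u_J)$. The map of this edge applies $\pi_e$ in coordinate $t$ and the identity elsewhere.

Property 1 is immediate. Two labels that differ in coordinate $t_0$ can have the same image only if $t=t_0$, which gives property 2. A labeling that satisfies all original edges extends coordinatewise. Conversely, fixing $t$ and the entries $u_s$, $s\ne t$, partitions the new edges into copies of the original instance. Reading off the $t$-th coordinates of the labels in each copy shows that the value does not increase. ∎

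For $h\in(\mathbb R^R)^n$ and $u\in[n]$, let $h_u\in\mathbb R^R$ be the $u$-th block of $h$. For a subspace $E\subset(\mathbb R^R)^n$, put $E_u:=\{h_u:h\in E\}$.

**Lemma 4.7.** *For all $k\in\mathbb N$ and $\tau,\varepsilon\in(0,1)$, there is $R\in\mathbb N$ such that it is NP-hard to distinguish the following properties of a subspace $H\subset(\mathbb R^R)^n$ given by rational linear equations:*

- *(Y) $H$ contains a vector all of whose blocks are standard unit vectors.*
- *(N) For every subspace $E\subset H$ with $\dim E\le k$, all but at most $\varepsilon n$ of the spaces $E_u$ are $\tau$-flat.*

*Proof.* Put $B:=\lfloor16k^2/\tau^2\rfloor$ and $\delta:=\varepsilon/(2k(B+1))$. Take $D$ from Theorem 2.1, and put $\theta:=\tau/(4kD)$ and $J:=\lceil\theta^{-4}\rceil$. Consider an instance from Lemma 4.6 and identify $U$ with $[n]$. We let $\pi_e$ act linearly on $\mathbb R^R$ by $(\pi_ea)_j:=\sum_{i:\pi_e(i)=j}a_i$ and define
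$$
H:=\big\{h:\ \pi_eh_u=\pi_{e'}h_{u'}\text{ for all edges } e=(u,v),\ e'=(u',v)\text{ with a common endpoint } v\big\}.
$$
If a labeling $\lambda$ satisfies all edges, the vector whose $u$-th block is the $\lambda(u)$-th unit vector lies in $H$. This gives (Y).

Suppose now that the value is at most $\delta$, and let $E\subset H$ with $\dim E\le k$. We construct a labeling from the blocks that are not flat.

*Lists for $V$.* For a nonisolated $v\in V$, the space $E^v:=\pi_eE_u$ is the same for all edges $e=(u,v)$. Regard the $R$ coordinates as linear functionals on $E^v$. We select disjoint index sets $T_1,\dots,T_{B+1}\subset[R]$ successively. In each step, we choose from the functionals not yet selected a basis of their span whose determinant has maximal absolute value, i.e., a barycentric spanner in the sense of [3]. If the span is trivial, we choose the empty set. Let $\Lambda_v$ be the union of the sets $T_s$. It has at most $k(B+1)$ elements.

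Let $j\notin\Lambda_v$. By Cramer's rule, for every $s$, the $j$-th functional is a combination of those in $T_s$ with coefficients in $[-1,1]$. So if $b\in E^v$ and $b_j\ne0$, each $T_s$ contains an index $j'$ with $|b_{j'}|\ge|b_j|/k$. In other words, for all $b\in E^v$ and $j\in[R]$,
$$
b_j\ne0\ \text{ and }\ \#\{j':|b_{j'}|\ge|b_j|/k\}\le B\quad\Longrightarrow\quad j\in\Lambda_v. \tag{4.5}
$$

*Labels for $U$.* If $E_u$ is not $\tau$-flat, fix a unit vector $a\in E_u$ and an index $i_u$ with $|a_{i_u}|>\tau$. The set $I:=\{i:|a_i|\ge\theta\}$ contains $i_u$ and has at most $\theta^{-2}$ elements. By property 2 of Lemma 4.6 and a union bound, $\pi_e$ is injective on $I$ for at least half of the edges $e=(u,v)$ at $u$.

For such an edge, put $b:=\pi_ea\in E^v$. By property 1, $b_{\pi_e(i)}$ differs from $a_i$ by at most $D\theta=\tau/(4k)$ for every $i\in I$, and all other entries of $b$ have modulus at most $\tau/(4k)$. For $j:=\pi_e(i_u)$, this gives $|b_j|\ge\tau/2$. It also shows that every $j'$ with $|b_{j'}|\ge|b_j|/k\ge\tau/(2k)$ is the image of some $i$ with $|a_i|\ge\tau/(4k)$. There are at most $B$ such indices $i$. By (4.5), we conclude that $\pi_e(i_u)\in\Lambda_v$.

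Label each nonflat $u$ with $i_u$, each $v$ with a uniformly random element of $\Lambda_v$ if this set is nonempty, and all other vertices arbitrarily. The expected fraction of satisfied edges is at least the fraction of nonflat $u$ divided by $2k(B+1)$. The fraction of nonflat $u$ is thus at most $2k(B+1)\delta=\varepsilon$. ∎

*Proof of Theorems 3.1 and 3.2.* We may assume $\varepsilon<1$. Put $\varepsilon':=\varepsilon/3$, and let $k$ be the width of the first hidden layer of $\mathcal B$.

*Choice of constants.* Take $\gamma,\phi,\eta$ from Lemma 4.4 with $\gamma\sqrt{2k}\le\varepsilon'$, and let $r_0$ be the norm of a parameter vector of $\phi$. Then take $\tau$ from Lemma 4.5 and $R$ from Lemma 4.7, both with $\varepsilon'$ in place of $\varepsilon$. A last constant $q\in\mathbb N$ is specified below. None of these constants depends on the instance, so the reduction never has to evaluate an activation function.

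*The sample.* Let $H\subset\mathbb R^d$, $d=nR$, be an instance from Lemma 4.7. Let $P$ be the orthogonal projection onto $H$, a rational matrix that can be computed in polynomial time. Let $\iota_u\colon\mathbb R^R\to\mathbb R^d$ be the inclusion of the $u$-th block, and put $\rho:=\lceil\sqrt n\,\rceil$. Define $Z_q^y$ as in (4.4), with all $3R$ entries of $\nu_1,\nu_2,\nu_3$ rounded down to multiples of $1/q$. The sample lists all $2n\,2^Rq^{3R}$ equally likely outcomes of
$$
\big(\rho P\iota_uZ_q^y,\ y\big),\qquad u\in[n]\text{ and } y\in\{\pm1\}\text{ uniform}.
$$
It is rational and computable in polynomial time. We write $\mathbb P_\pm$ and $\mathbb E_\pm$ for frequencies and averages over the half of the sample with label $\pm1$.

*Instances with (Y).* Let $h\in H$ be as in Lemma 4.7 and put $f(x):=\phi(h^\top x/\rho)$. Since $Ph=h$, the argument of $\phi$ at a sample point is a coordinate of $Z_q^y$. By (4.3), $yf(x)\ge1$ holds on the whole sample. Since $|h|\le\rho$, the network $f$ has a parameter vector of norm at most $r_0$. This gives (Y) in both theorems.

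*Instances with (N).* Let $f\in\mathcal N_d(\mathcal B)$ have the first weight matrix $W_1$, and put
$$
F_u(z):=\chi\big(f(\rho P\iota_uz)\big),\qquad z\in\mathbb R^R.
$$
The rows of $W_1P$ span a subspace $E\subset H$ of dimension at most $k$, and the rows of $W_1P\iota_u$ span $E_u$. By (N1), $F_u$ is a function of the orthogonal projection onto $E_u$. Lemmas 4.5 and 4.7 give
$$
|\mathbb EF_u(Z^{+1})-\mathbb EF_u(Z^{-1})|\le2\varepsilon'\qquad\text{for all but at most }\varepsilon'n\text{ indices } u. \tag{4.6}
$$
It remains to choose $q$ such that
$$
|\mathbb EF_u(Z_q^y)-\mathbb EF_u(Z^y)|\le\varepsilon',\qquad y=\pm1. \tag{4.7}
$$

In case I, take $q$ from Theorem 4.2 with $\kappa=\operatorname{VC}(\mathcal B)$ and accuracy $\varepsilon'/(3R)$. We round the $3R$ uniform variables in (4.4) one at a time. If all other variables are fixed, $f(\rho P\iota_uZ^y)$ is a function in $\mathcal N_1(\mathcal B)$ of the remaining one, by (N2). Each rounding therefore changes the expectation by at most $\varepsilon'/(3R)$, and (4.7) holds for every $u$. Averaging over $u$ and using (4.6) yields
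$$
|\mathbb E_+\chi(f)-\mathbb E_-\chi(f)|\le5\varepsilon'.
$$
Applying this to $tf$ and letting $t\to\infty$, we obtain
$$
|\mathbb P_+(f>0)-\mathbb P_-(f>0)|\le5\varepsilon'\qquad\text{for all } f\in\mathcal N_d(\mathcal B). \tag{4.8}
$$
Thus $\operatorname{acc}(f)=\frac12+\frac12\big(\mathbb P_+(f>0)-\mathbb P_-(f>0)\big)\le\frac12+\varepsilon$. This proves Theorem 3.1.

In case II, let $f=\psi(\alpha,\cdot)$ with $|\alpha|\le r$. Then
$$
\sum_u|\rho W_1P\iota_u|^2=\rho^2|W_1P|^2\le4nr^2,
$$
so all but at most $\varepsilon'n$ indices $u$ satisfy $|\rho W_1P\iota_u|\le2r/\sqrt{\varepsilon'}$. For these $u$, the function $z\mapsto f(\rho P\iota_uz)$ is a network on $\mathbb R^R$ whose parameters lie in a compact set that does not depend on the instance. The vectors $Z^y$ and $Z_q^y$ lie in a fixed cube and differ by at most $3\eta\sqrt R/q$. A network is jointly uniformly continuous in its parameters and its input on compact sets. Hence a constant $q$ ensures (4.7) for all these $u$. Averaging gives $|\mathbb E_+\chi(f)-\mathbb E_-\chi(f)|\le6\varepsilon'$. The fraction of the sample with $yf(x)\ge1$ is therefore at most
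$$
\tfrac12\,\mathbb E_+\chi(f)+\tfrac12\big(1-\mathbb E_-\chi(f)\big)\le\tfrac12+\varepsilon.
$$
This proves Theorem 3.2. ∎

## 5. Further consequences for loading, learning, and regression

Lemma 3.3 and Theorem 3.1 with $\mathcal B=\mathcal A$ immediately give the classification announced in the introduction.

**Corollary 5.1.** *Let $\mathcal A$ be an architecture with $\operatorname{VC}(\mathcal A)<\infty$. If every hidden layer has an affine activation or consists of a single neuron with a monotone activation, then (L) is the problem of linear separability and is solvable in polynomial time. In all other cases, (L) is NP-hard.*

For learnability, the assumption on the VC dimension disappears. We call $\mathcal A$ *efficiently properly learnable* if there is a randomized algorithm with the following properties. It receives $d$, $\varepsilon$, $\delta$, and independent examples from an arbitrary distribution on $\mathbb Q^d$, labeled by some $f\in\mathcal N_d(\mathcal A)$. It uses a number of examples polynomial in $d$, $1/\varepsilon$, and $1/\delta$, and time polynomial in these quantities and the encoding length of the examples. With probability at least $1-\delta$, it returns a hypothesis with error at most $\varepsilon$.

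Every hypothesis must denote a member of $\mathcal N_d(\mathcal A)$, in any encoding, and its predictions must be computable in polynomial time. To accommodate finite precision, the evaluation routine may give up at a point, which then counts as an error.

**Corollary 5.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Then an architecture with continuous nonconstant activations is efficiently properly learnable if and only if it satisfies the equivalent conditions of Lemma 3.3.*

*Proof.* Half-spaces can be learned properly by linear programming [6]. By Lemma 3.3, this settles the monotone case. Let $\mathcal A$ be nonmonotone.

Suppose first that $\operatorname{VC}(\mathcal A)=\infty$. Given a finite shattered set, we can lower the output biases slightly so that the finitely many shattering networks make the same predictions on it and do not vanish there. By continuity, a nearby rational set is shattered as well. The lower bound in [6, Theorem 2.1] shows that no finite number of examples suffices, even for $d=1$.

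If $\operatorname{VC}(\mathcal A)<\infty$, we use the standard argument of [24]. Take a sample from Theorem 3.1 with $\mathcal B=\mathcal A$ and $\varepsilon=1/8$. Run the learner, within its time bound, on the uniform distribution over this sample with error and failure probability $1/4$. Accept if the hypothesis is correct on at least $3/4$ of the sample. Instances with (Y) are accepted with probability at least $3/4$, and instances with (N) never are. An efficient proper learner would thus imply $\mathrm{NP}=\mathrm{RP}$. ∎

The reduction also applies to the loss functions used in practice. For a convex $\ell\colon\mathbb R\to[0,\infty)$, let $\mathcal L(f)$ be the average of $\ell(yf(x))$ over the sample. This includes the hinge loss, the logistic loss, and, for $\ell(z)=(1-z)^2$, the squared loss. The zero function has loss $\ell(0)$.

**Corollary 5.3.** *Suppose that the first hidden layer of $\mathcal A$ has width at least two and a nonaffine activation, that $\operatorname{VC}(\mathcal B)<\infty$, and that $\varepsilon>0$. Then it is NP-hard to distinguish*
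$$
\text{(Y)}\ \inf_{f\in\mathcal N_d(\mathcal A)}\mathcal L(f)\le\inf\ell+\varepsilon\qquad\text{from}\qquad\text{(N)}\ \inf_{f\in\mathcal N_d(\mathcal B)}\mathcal L(f)\ge\ell(0)-\varepsilon.
$$

*Proof.* We repeat the reduction for case I with $\varepsilon'\in(0,1)$ so small that $10\varepsilon'\ell(0)\le\varepsilon$, with any rational $\gamma>0$ such that $\gamma\sqrt{2k}\le\varepsilon'$, and with a different choice of $\phi$ and $\eta$.

For some $b$, the even function $g(s):=\sigma_1(b+s)+\sigma_1(b-s)$ is nonconstant. There is $\lambda$ with $g(\lambda(1-\gamma))\ne g(\lambda(1+\gamma))$. Otherwise, $g$ would be invariant under multiplication of its argument by $(1-\gamma)/(1+\gamma)$, and thus constant by continuity at zero. Choose $z$ with $\ell(z)<\inf\ell+\varepsilon$. As in Lemma 3.3, the remaining layers yield an even $\phi\in\mathcal N_1(\mathcal A)$ with $\phi(1-\gamma)=z$ and $\phi(1+\gamma)=-z$. For a sufficiently small rational $\eta>0$, the network $\phi(h^\top x/\rho)$ then establishes (Y) whenever $H$ has property (Y).

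Suppose that $H$ has property (N), and let $f\in\mathcal N_d(\mathcal B)$. Applying (4.8) to the functions $\pm f-c$ gives $|\mathbb P_+(f\in I)-\mathbb P_-(f\in I)|\le10\varepsilon'$ for all intervals $I$. Put $\tilde\ell:=\min(\ell,2\ell(0))$. The sublevel sets of $\ell$ are intervals, so integration over the levels yields
$$
\mathbb E_-\tilde\ell(-f)\ge\mathbb E_+\tilde\ell(-f)-20\varepsilon'\ell(0).
$$
Convexity and nonnegativity of $\ell$ imply $\tilde\ell(t)+\tilde\ell(-t)\ge2\ell(0)$ for all $t$. Therefore
$$
\mathcal L(f)\ge\tfrac12\,\mathbb E_+\big[\tilde\ell(f)+\tilde\ell(-f)\big]-10\varepsilon'\ell(0)\ge\ell(0)-\varepsilon.\qquad∎
$$

We close with comments on the sharpness of the assumptions and on the questions that remain.

**Remark 5.4.**

- The condition $\operatorname{VC}(\mathcal B)<\infty$ cannot be dropped from Theorem 3.1 unless $\mathrm P=\mathrm{NP}$. By [7, Lemma 5.4], every continuous activation can be changed by an arbitrarily small amount on an arbitrarily short interval so that the networks of a given shape become dense in $C([0,1])$. Every finite subset of $\mathbb Q^d$ is mapped injectively into $[0,1]$ by some affine function. For the modified activation, a sample is therefore loadable exactly when no point carries both labels. Theorem 3.2 and Corollary 5.2 still apply to such activations.

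- Continuity cannot simply be dropped from Corollary 5.1. A single neuron with the activation $\mathbf 1_{\{0\}}$ is nonmonotone and has finite VC dimension. It loads a sample exactly when the affine hull of one class contains no point of the other, which Gaussian elimination decides.

- The proof of Theorem 3.1 uses the layered structure only through (N1) and (N2). It thus covers every model that has these two properties and finite VC dimension on the line, whatever operations follow the first linear map.

- We do not classify (L) for architectures of infinite VC dimension with unrestricted weights. In particular, we do not know whether, for two or more hidden neurons with a nonaffine activation, this problem is always either trivial in the above sense or NP-hard. Our results also concern fixed architectures only and give no bounds for widths that grow with $d$.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998).

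[2] P. Assouad, *Densité et dimension*, Ann. Inst. Fourier, 33 (1983).

[3] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008).

[4] P. L. Bartlett and S. Ben-David, *Hardness results for neural network approximation problems*, Theoret. Comput. Sci., 284 (2002).

[5] A. L. Blum and R. L. Rivest, *Training a 3-node neural network is NP-complete*, Neural Netw., 5 (1992).

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989).

[7] C. Christof and J. Kowalczyk, *On the omnipresence of spurious local minima in certain neural network training problems*, arXiv:2202.12262, 2022.

[8] B. DasGupta and B. Hammer, *On approximate learning by multi-layered feedforward circuits*, Theoret. Comput. Sci., 348 (2005).

[9] B. DasGupta, H. T. Siegelmann, and E. Sontag, *On a learnability question associated to neural networks with continuous activations*, in Proc. COLT, 1994.

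[10] B. DasGupta, H. T. Siegelmann, and E. Sontag, *On the complexity of training neural networks with continuous activation functions*, IEEE Trans. Neural Netw., 6 (1995).

[11] I. Doron-Arad and E. Mossel, *Why ReLU? A bit-model dichotomy for deep network training*, arXiv:2602.19017, 2026.

[12] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probab., 6 (1978).

[13] R. M. Dudley, *Real Analysis and Probability*, Cambridge University Press, 2002.

[14] S. Ghoshal and R. Saket, *Hardness of learning DNFs using halfspaces*, arXiv:1911.06358, 2019.

[15] S. Goel, A. Klivans, P. Manurangsi, and D. Reichman, *Tight hardness results for training depth-2 ReLU networks*, arXiv:2011.13550, 2020.

[16] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms, 12 (2016).

[17] T. Hankala, M. Hannula, J. Kontinen, and J. Virtema, *Complexity of neural network training and ETR: Extensions with effectively continuous functions*, arXiv:2305.11833, 2023.

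[18] L. K. Jones, *The computational intractability of training sigmoidal neural networks*, IEEE Trans. Inform. Theory, 43 (1997).

[19] M. Karpinski and A. Macintyre, *Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks*, J. Comput. System Sci., 54 (1997).

[20] S. Khot, *Hardness results for coloring 3-colorable 3-uniform hypergraphs*, in Proc. FOCS, 2002.

[21] S. Khot and R. Saket, *On hardness of learning intersection of two halfspaces*, in Proc. STOC, 2008.

[22] A. Macintyre and E. D. Sontag, *Finiteness results for sigmoidal "neural" networks*, in Proc. STOC, 1993.

[23] N. Megiddo, *On the complexity of polyhedral separability*, Discrete Comput. Geom., 3 (1988).

[24] L. Pitt and L. G. Valiant, *Computational limitations on learning from examples*, J. ACM, 35 (1988).

[25] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[26] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972).

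[27] J. Šíma, *Back-propagation is not efficient*, Neural Netw., 9 (1996).

[28] J. Šíma, *Training a single sigmoidal neuron is hard*, Neural Comput., 14 (2002).

[29] E. D. Sontag, *Feedforward nets for interpolation and classification*, J. Comput. System Sci., 45 (1992).
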